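# Strong Uniqueness in Nonlinear Approximation of Functions of Several Variables

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $Q$ be a compact metric space and let $C(Q)$ be the space of real continuous functions on $Q$ with the uniform norm. A set $K\subset C(Q)$ is *Chebyshev* if every $f$ has exactly one best approximation from $K$. An element $\pi$ of $K$ is a *strongly unique best approximation* (SUBA) to $f$ if, for some $r>0$,

$$\|f-k\|\ge \|f-\pi\|+r\|\pi-k\|\qquad (k\in K).$$

The set $K$ is *strongly Chebyshev* if every $f$ in $C(Q)$ has a SUBA from $K$.

For $p=(x,\sigma)$ in $Q\times\{-1,1\}$ and a function $w$, we write $w(p)=\sigma w(x)$. A *signature* is a nonempty compact set $A\subset Q\times\{-1,1\}$ in which no point of $Q$ occurs with both signs. Inequalities "on $A$" refer to the signed values $w(p)$, and we put

$$M_A(w)=\max_{p\in A}w(p).$$

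A function $u\ne0$ has the signature $\Sigma(u)=\{p:u(p)=\|u\|\}$. For $f\notin K$, an element $\pi$ of $K$ is certainly a SUBA to $f$ if there is an $r>0$ with

$$M_{\Sigma(f-\pi)}(\pi-k)\ge r\|\pi-k\|\qquad(k\in K).\tag{1.1}$$

DEFINITION 1.1 (Mah [10]). $K$ is *strongly Kolmogorov* if (1.1) holds, for some $r>0$, whenever $\pi$ is a SUBA to a function $f\notin K$.

Convex sets are strongly Kolmogorov ([14]; [10, Corollary 2.4]). Mah asked whether the class goes beyond them, and gave a nonconvex example in the plane. He also proved that in a smooth space a set which is both strongly Chebyshev and strongly Kolmogorov is convex. It is natural to ask how plentiful the sets with both properties are in $C(Q)$, and whether nonconvex ones can do something that convex ones cannot.

On an interval, the Haar subspaces have both properties by the theorem of Newman and Shapiro [13]. On a cube of dimension at least two, Mairhuber [11] showed that there is no Haar subspace of dimension greater than one. Dunham [4] and Braess [3] carried this obstruction over to unisolvent and varisolvent nonlinear families. Accordingly, strong uniqueness in several variables has been studied for individual functions $f$; see the surveys [6, 9]. Ordinary uniqueness is easily recovered, since the image of the Hilbert ball under a compact operator with dense range is a Chebyshev set. We know of no earlier construction giving strong uniqueness for all $f$ on the square from a compact set of dimension greater than one.

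We show that such sets exist on every $Q$, arbitrarily near to any compact convex set.

THEOREM 1.2. *Let $Q$ be a compact metric space, $G$ a nonempty compact convex subset of $C(Q)$, and $\varepsilon>0$. There is a compact set $K$ with*

$$G\subset K\subset\{k:\operatorname{dist}(k,G)\le\varepsilon\}$$

*which is strongly Chebyshev and strongly Kolmogorov. Moreover, for each $f\notin K$, condition (1.1) holds with $\Sigma(f-\pi)$ replaced by a finite subset of it.*

In several variables, neither convexity nor finite dimension can be retained.

THEOREM 1.3. *Let $d\ge2$ and let $K$ be a compact Chebyshev set in $C([0,1]^d)$.*

(1) *If $K$ is convex and strongly Chebyshev, then $K$ is a point or a line segment.*

(2) *If $K$ has finite covering dimension, then $K$ is a point or an arc.*

Thus, in $C([0,1]^d)$ with $d\ge2$, every compact convex set is a Hausdorff limit of compact strongly Chebyshev sets, although only points and segments are themselves strongly Chebyshev. In part (1), $K$ is allowed to be infinite-dimensional. In part (2), no interpolation or smoothness property is assumed.

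Theorem 1.2 is proved in Section 2 and Theorem 1.3 in Section 3. In Section 4 we apply the first theorem to polynomials in several variables and to monotone polynomials.

## 2. STRONGLY KOLMOGOROV SETS IN $C(Q)$

We shall attach to a function a sequence of numerical parameters which confine it between closer and closer envelopes. Among the functions within a given distance of $f$, we minimize these parameters one after another. The main point is that the envelopes of the minimizer coincide after finitely many steps. The set $K$ will be a sublevel set of a weighted sum of the parameters.

The envelopes are formed by McShane's extension formula [12], much as in max-plus approximation [1]. Replacing successive minimization by rapidly decreasing weights is a familiar device of linear programming. We also use the following result.

PROPOSITION 2.1 (Hoffman [7]). *For each real matrix there is a constant $\kappa$ with this property. If a system of linear inequalities with that coefficient matrix is solvable, then any point violating each inequality by at most $e$ lies within $\kappa e$ of a solution.*

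We begin with the notation. By scaling, assume that $\|g\|\le\frac14$ on $G$ and that the metric of $Q$ is at most $\frac12$. Add $\sup_{g\in G}|g(x)-g(y)|$ to this metric. Since $G$ is equicontinuous, the result is a compatible metric $\rho_0\le1$, and every member of $G$ is 1-Lipschitz for it.

For each $j\ge0$, choose finitely many nonempty closed sets of $\rho_0$-diameter at most $4^{-j}$ whose interiors cover $Q$. For $j=0$ take $Q$ alone. These are the *cells of level $j$*, and each has *weight* $2^{-j}$. A *chain* from $x$ to $y$ is a finite sequence of cells, the first containing $x$ and the last $y$, in which consecutive cells meet. Its length is the sum of the weights. Let $\rho(x,y)$ be the infimum of these lengths.

Then $\rho_0\le\rho\le1$, and a cell of level $j$ has $\rho$-diameter at most $2^{-j}$. Hence $\rho$ is also a compatible metric. Since $4^{-i}\le2^{-j}2^{-i}$ for $i\ge j$, we have:

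$$\begin{gathered}\text{if }\rho_0(x,y)>2^{-j},\text{ every chain from }x\text{ to }y\text{ of length at most }1\\ \text{contains a cell of level less than }j.\end{gathered}\tag{2.1}$$

Let $H_\lambda$ be the set of functions that are $\lambda$-Lipschitz for $\rho$, and put $H=H_2$. For a $\rho$-Lipschitz function $k$, let $\Lambda(k)$ be the least $\lambda\ge1$ with $k\in H_\lambda$. Note that $G\subset H_1$. If $h\in H_\lambda$, $B$ is a cell and $\varphi$ is continuous, then

$$h\le\varphi\text{ on }B\iff h\le\min_{y\in B}\,[\varphi(y)+\lambda\rho(\cdot,y)]\text{ on }Q.\tag{2.2}$$

Put $\eta=\min\{1/5,\varepsilon/8\}$. Choose an $\eta$-net $x_1,\dots,x_m$ for $\rho$ and write $v(k)=(k(x_1),\dots,k(x_m))$. Give $\mathbb R^m$ the maximum norm. Choose a polytope $T\subset v(G)$ such that each point of $v(G)$ is within $\eta$ of $T$.

For $k\in H$, the first parameters are

$$F_0(k)=\Lambda(k)-1,\qquad F_1(k)=\operatorname{dist}(v(k),T),\qquad F_{1+i}(k)=k(x_i)\quad(1\le i\le m).$$

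With $n_0=m+1$, the first envelopes are

$$U_{n_0}(k)=\min_i\,[k(x_i)+\Lambda(k)\rho(\cdot,x_i)],\qquad L_{n_0}(k)=\max_i\,[k(x_i)-\Lambda(k)\rho(\cdot,x_i)].$$

An *operation* is a triple $(B,\theta,\pm)$, where $B$ is a cell and $\theta\in\{0,1\}$. Assign an operation to each $n>n_0$, so that every operation occurs infinitely often. If the operation is $(B,\theta,+)$, put $\varphi=\theta L_{n-1}(k)$ and define

$$F_n(k)=\max_B(k-\varphi),\qquad L_n(k)=L_{n-1}(k),$$

$$U_n(k)=\min\Big\{U_{n-1}(k),\ F_n(k)+\min_{y\in B}\,[\varphi(y)+\Lambda(k)\rho(\cdot,y)]\Big\}.$$

If it is $(B,\theta,-)$, put $\varphi=\theta U_{n-1}(k)$ and define symmetrically

$$F_n(k)=\max_B(\varphi-k),\qquad U_n(k)=U_{n-1}(k),$$

$$L_n(k)=\max\Big\{L_{n-1}(k),\ -F_n(k)+\max_{y\in B}\,[\varphi(y)-\Lambda(k)\rho(\cdot,y)]\Big\}.$$

Finally, let $\Delta_n(k,h)=\sum_{j=0}^n|F_j(k)-F_j(h)|$ and $\Delta_{-1}=0$.

LEMMA 2.2. *Let $k,h\in H$.*

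(1) *The envelopes belong to $H_{\Lambda(k)}$ and satisfy $L_n(k)\le k\le U_n(k)$. They converge monotonically and uniformly to $k$.*

(2) *$|F_n(k)|\le F_1(k)+1$ for $n\ge2$.*

(3) *For $n\ge n_0$, both $\|U_n(k)-U_n(h)\|$ and $\|L_n(k)-L_n(h)\|$ are at most $n\Delta_n(k,h)$.*

(4) *There are constants $\gamma_n\ge1$, independent of $k$ and $h$, such that*

$$|F_n(k)-F_n(h)|\le\gamma_n\big(\|k-h\|+\Delta_0(k,h)\big).$$

*Proof.* The first sentence of (1) follows from (2.2) and its counterpart for lower bounds. After the operations $(B,0,\pm)$, both envelopes lie between $\min_Bk$ and $\max_Bk$ on $B$. This gives the convergence.

For (2), observe that $\|k\|\le F_1(k)+\frac14+2\eta$ and that $U_n(k)-L_n(k)\le4\eta$. The first bound covers $n\le n_0$ and the operations with $\theta=0$. The second covers those with $\theta=1$.

Part (3) follows by induction from the formulas, since $\rho\le1$. For $1\le n\le n_0$ we have $|F_n(k)-F_n(h)|\le\|k-h\|$. For $n>n_0$, part (3) gives

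$$|F_n(k)-F_n(h)|\le\|k-h\|+n\Delta_{n-1}(k,h).$$

Thus (4) also follows by induction. ∎

The next lemma contains the main step. We write $[a,b]=\{h\in C(Q):a\le h\le b\}$.

LEMMA 2.3. *There are constants $\kappa_n>0$ with the following property. Let $a,b\in C(Q)$, with $a<b$ everywhere, and suppose $[a,b]$ meets $H$. Then there exist*

- *a function $\pi\in H\cap[a,b]$ and an integer $N\ge n_0$;*
- *a finite set $A$ of pairs $(x,1)$ with $\pi(x)=a(x)$ and pairs $(x,-1)$ with $\pi(x)=b(x)$;*
- *constants $c_n\ge0$ which vanish for $n>N$;*

*such that, for every $k\in H$,*

$$\|k-\pi\|\le N\Delta_N(k,\pi),\tag{2.3}$$

$$F_n(k)-F_n(\pi)\ge-\kappa_n\Delta_{n-1}(k,\pi)-c_nV(k)\qquad(n\ge0).\tag{2.4}$$

*Here $V(k)$ is the largest of $0$ and the numbers $(\pi-k)(p)$, $p\in A$.*

*Proof.* Let $W_{-1}=H\cap[a,b]$, and let $W_n$ be the set of minimizers of $F_n$ on $W_{n-1}$. The set $W_{-1}$ is compact and $F_0$ is lower semicontinuous. The other $F_n$ are continuous on $W_0$ by Lemma 2.2(4). So all the $W_n$ are compact and nonempty. Take $\pi$ in their intersection, and write $\lambda,L_n,U_n$ for $\Lambda(\pi),L_n(\pi),U_n(\pi)$.

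We have $W_0=H_\lambda\cap[a,b]$. The least and greatest members of this set are

$$a^*=\max_y\,[a(y)-\lambda\rho(\cdot,y)],\qquad b^*=\min_y\,[b(y)+\lambda\rho(\cdot,y)].$$

We claim that

$$W_n=H_\lambda\cap\big[\max(a^*,L_n),\ \min(b^*,U_n)\big]\qquad(n\ge n_0).\tag{2.5}$$

For $n=n_0$, both sides equal $\{h\in W_0:v(h)=v(\pi)\}$. For $n>n_0$, each $h\in W_{n-1}$ has the same envelopes of index $n-1$ as $\pi$. By (2.2) or its counterpart, the condition $F_n(h)\le F_n(\pi)$ then says precisely that $L_n\le h\le U_n$. This proves (2.5). Both endpoints in (2.5) belong to $W_n$.

*The envelopes coincide after finitely many steps.* Fix $x\in Q$. Either $\pi(x)<b(x)$ or $\pi(x)>a(x)$. We treat the first case, the second being symmetric.

Choose $j$ so that $\pi(y)\le b(y)-2^{-j}$ whenever $\rho_0(x,y)\le2^{1-j}$. Choose $l$ so large that $\|U_l-\pi\|\le2^{-j}$ and that $(B,0,+)$ has been performed by step $l$ for every cell $B$ of level less than $j$. We show that

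$$U_l(z)\le b^*(z)\quad\text{whenever }\rho_0(x,z)\le2^{-j}.\tag{2.6}$$

Let $y\in Q$. If $\rho_0(x,y)\le2^{1-j}$, then

$$U_l(z)\le U_l(y)+\lambda\rho(z,y)\le b(y)+\lambda\rho(z,y).$$

Otherwise $\rho_0(z,y)>2^{-j}$. Consider a chain from $z$ to $y$ of length $s\le1$. By (2.1) it contains a cell $B$ of some level $i<j$, and $s\ge\rho(z,B)+2^{-i}+\rho(B,y)$. Consequently,

$$U_l(z)\le\max_B\pi+\lambda\rho(z,B)\le\pi(y)+\lambda\big(\rho(B,y)+2^{-i}+\rho(z,B)\big)\le b(y)+\lambda s.$$

Taking the infimum over chains again gives $U_l(z)\le b(y)+\lambda\rho(z,y)$. This proves (2.6).

Now take a cell $B$ which contains $x$ in its interior and on which (2.6) applies. Let $n>l$ be a step with operation $(B,1,-)$. The greatest member of $W_{n-1}$ agrees with $U_{n-1}$ on $B$, so the minimum $F_n(\pi)$ is zero. Hence $L_n\ge U_{n-1}$ on $B$, and the envelopes agree on $B$ from this step onward.

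By compactness of $Q$, there is an $N$ with $L_N=U_N=\pi$. Since $L_N(k)\le k\le U_N(k)$, Lemma 2.2(3) gives (2.3).

It remains to choose $A$ and prove (2.4). We put finitely many pairs into $A$ for each $n\le N$. Enlarging $A$ increases $V$, so it preserves the inequalities already obtained. We abbreviate $\Delta_n(k,\pi)$ to $\Delta_n$.

*The case $n=0$.* If $\lambda=1$ there is nothing to prove. Suppose $\lambda>1$. The interval $[a,b]$ meets $H_\mu$ exactly when $a(x)-b(y)\le\mu\rho(x,y)$ for all $x,y$. Also, $a(x)-b(y)$ is negative near the diagonal. So the minimality of $\lambda$ yields $x\ne y$ with

$$a(x)-b(y)=\lambda\rho(x,y).$$

Necessarily $\pi(x)=a(x)$ and $\pi(y)=b(y)$. Put $(x,1)$ and $(y,-1)$ into $A$. Then

$$\Lambda(k)\rho(x,y)\ge k(x)-k(y)\ge\lambda\rho(x,y)-2V(k),$$

which is (2.4) with $c_0=2/\rho(x,y)$.

For the other cases we need an observation. Suppose $\pi(y)=a^*(y)$, and choose $x$ with $a^*(y)=a(x)-\lambda\rho(x,y)$. Since $\pi\in H_\lambda$ and $\pi\ge a$, we have $\pi(x)=a(x)$. After $(x,1)$ is put into $A$,

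$$k(y)\ge k(x)-\Lambda(k)\rho(x,y)\ge\pi(y)-V(k)-\Delta_0.\tag{2.7}$$

Likewise, if $\pi(y)=b^*(y)$, one pair in $A$ ensures $k(y)\le\pi(y)+V(k)+\Delta_0$.

*The cases $1\le n\le n_0$.* Consider the polyhedron of points $(s,z)\in\mathbb R\times\mathbb R^m$ satisfying

$$s\ge\operatorname{dist}(z,T),\qquad z_i-z_j\le\lambda\rho(x_i,x_j),\qquad a^*(x_i)\le z_i\le b^*(x_i).\tag{2.8}$$

The first condition is a fixed finite system of linear inequalities. Every $z$ satisfying the other two conditions equals $v(h)$ for the following member of $W_0$:

$$h=\max\Big\{a^*,\ \max_i\,[z_i-\lambda\rho(\cdot,x_i)]\Big\}.$$

Therefore $(F_1(\pi),\dots,F_{n_0}(\pi))$ is the lexicographically least solution of (2.8). By convexity, it remains so when we delete those inequalities of the third group which are strict at this point. Apply the observation above to the inequalities retained from that group.

Adjoin the equations saying that the first $n-1$ coordinates equal $F_1(\pi),\dots,F_{n-1}(\pi)$. Every solution of the resulting system has $n$th coordinate at least $F_n(\pi)$. The point $(F_1(k),\dots,F_{n_0}(k))$ violates each condition by at most $\Delta_{n-1}+V(k)$. The coefficient matrix belongs to a finite list that does not depend on $a$ or $b$. Proposition 2.1 now gives (2.4), with $\kappa_n$ independent of $a$ and $b$.

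*The cases $n>n_0$.* By symmetry, let the operation be $(B,\theta,+)$. The least member $h=\max(a^*,L_{n-1})$ of $W_{n-1}$ minimizes $F_n$ there. So for some $y\in B$,

$$F_n(\pi)=h(y)-\theta L_{n-1}(y).$$

Since $h\le\pi$, the definition of $F_n(\pi)$ forces $\pi(y)=h(y)$. Lemma 2.2(3) gives

$$F_n(k)-F_n(\pi)\ge k(y)-\pi(y)-n\Delta_{n-1}.$$

If $\pi(y)=L_{n-1}(y)$, as is always the case for $n>N$, then

$$k(y)\ge L_{n-1}(k)(y)\ge\pi(y)-n\Delta_{n-1},$$

and no pair is added to $A$. Otherwise $\pi(y)=a^*(y)$, and we use (2.7). In both cases (2.4) holds with $\kappa_n=2n$. We may take $c_n=1$ for $n\le N$ and $c_n=0$ for $n>N$. ∎

*Proof of Theorem 1.2.* Put $\omega_0=1$, and choose positive numbers $\omega_1,\omega_2,\dots$ decreasing so rapidly that

$$\sum_{n>j}\kappa_n\omega_n\le\frac{\omega_j}{4}\quad(j\ge0),\qquad\sum_{n\ge2}\omega_n\le\eta\omega_1,\qquad\sum_{n\ge1}\gamma_n\omega_n\le\frac12.\tag{2.9}$$

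Define

$$\Phi(k)=\sum_{n\ge0}\omega_nF_n(k),\qquad K=\{k\in H:\Phi(k)\le3\eta\omega_1\}.$$

By Lemma 2.2(2), the series converges absolutely and

$$|\Phi-F_0-\omega_1F_1|\le\eta\omega_1(F_1+1).$$

On $G$ we have $F_0=0$ and $F_1\le\eta$, so $G\subset K$. On $K$ we have

$$F_0+(1-\eta)\omega_1F_1\le4\eta\omega_1.$$

Thus each $k\in K$ has $\Lambda(k)<2$ and $F_1(k)\le5\eta$. Some $g\in G$ is therefore within $5\eta$ of $k$ on the net, and $\|k-g\|\le8\eta\le\varepsilon$.

By Lemma 2.2(4) and (2.9),

$$|(\Phi-F_0)(k)-(\Phi-F_0)(h)|\le\tfrac12\big(\|k-h\|+|F_0(k)-F_0(h)|\big).\tag{2.10}$$

Since $F_0$ is lower semicontinuous, (2.10) shows that $\Phi$ is too. So $K$ is closed, bounded and equicontinuous, and hence compact.

Let $f\notin K$ and $t=\operatorname{dist}(f,K)$. Apply Lemma 2.3 with $a=f-t$ and $b=f+t$. For $k\in H$, write $\delta_n=F_n(k)-F_n(\pi)$. Inequality (2.4) implies

$$\delta_n\ge|\delta_n|-2\kappa_n\sum_{j<n}|\delta_j|-2c_nV(k).$$

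Multiply by $\omega_n$ and sum. Using (2.9) and then (2.3), we obtain constants $r_0,c>0$, independent of $k$, such that

$$\Phi(k)-\Phi(\pi)\ge\tfrac12\sum_n\omega_n|\delta_n|-cV(k)\ge r_0\|k-\pi\|-cV(k).\tag{2.11}$$

A best approximation $k_0$ to $f$ from $K$ lies in $[a,b]$, so $V(k_0)=0$. Hence $\Phi(\pi)\le\Phi(k_0)$ and $\pi\in K$. It follows that $\|f-\pi\|=t$ and $A\subset\Sigma(f-\pi)$. We may assume $A$ nonempty by adding a member of $\Sigma(f-\pi)$.

We next show that $\Phi(\pi)=3\eta\omega_1$. Choose a $\rho$-Lipschitz function $h$ with $\|f-h\|<t$, and let $\pi_s=\pi+s(h-\pi)$. As $s\downarrow0$, we have $\Lambda(\pi_s)\to\Lambda(\pi)<2$. So $\pi_s\in H$ for small $s$, and $\Phi(\pi_s)\to\Phi(\pi)$ by (2.10). But $\|f-\pi_s\|<t$, so $\pi_s\notin K$. The assertion follows.

For $k\in K$, the left side of (2.11) is therefore at most zero. Consequently,

$$M_A(\pi-k)\ge(r_0/c)\,\|\pi-k\|\qquad(k\in K).$$

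This is (1.1) with a finite signature. Thus $\pi$ is a SUBA to $f$, and it is the only best approximation. Since each member of $K$ is a SUBA to itself, the proof is complete. ∎

## 3. CONVEX SETS AND FINITE-DIMENSIONAL SETS

We say that a signature $A$ *supports* $g\in K$ if $M_A(g-k)\ge0$ for all $k\in K$. Equivalently, no member of $K$ is strictly greater than $g$ on $A$. This condition is preserved under limits of $g$ and Hausdorff limits of $A$, and under enlargement of $A$. We assume throughout that $K$ has more than one point, and put

$$r(g,A)=\inf_{k\in K\setminus\{g\}}\frac{M_A(g-k)}{\|g-k\|}.$$

LEMMA 3.1. *Let $K$ be Chebyshev and let $A$ support $g$.*

(1) *If $k\in K$ and $k\ge g$ on $A$, then $k=g$.*

(2) *If $K$ is convex and strongly Chebyshev, then $r(g,A)>0$.*

*Proof.* Whenever $A\subset\Sigma(u)$, the element $g$ is the best approximation to $g+u$.

For (1), put $w=k-g$ and take $t>\|w\|$. Start with a continuous function whose signed values on $A$ equal $t$. Truncate it to lie between $\max(-t,w-t)$ and $\min(t,w+t)$. Since $w\ge0$ on $A$, its values on $A$ are unchanged. The resulting function $u$ satisfies $\|u\|=t$ and $\|g+u-k\|\le t$. So $k=g$.

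For (2), choose $u$ with $\Sigma(u)=A$, and use the fact that convex sets are strongly Kolmogorov. ∎

*Proof of Theorem 1.3(1).* We shall show that certain supporting signatures continue to support the same element when their points are moved. Interchanging two points will then finish the proof.

*Step 1: the rank of an element.* Suppose a finite signature $A$ supports $g$. For a finite set $E\subset Q$, let $T_E$ be the closure in $\mathbb R^E$ of the convex cone

$$\{t(k-g)|_E:t\ge0,\ k\in K\}.$$

Write $T_A$ when $E$ consists of the points of $A$. If $E$ contains these points, then

$$M_A(-w)\ge r(g,A)\|w\|\qquad(w\in T_E).\tag{3.1}$$

By (3.1) and a subsequence argument, restriction maps $T_E$ onto $T_A$, and only $0$ is mapped to $0$. If $w,w'\in T_E$ have opposite restrictions, it follows that $w+w'=0$. Hence restriction is an isomorphism of $T_E\cap(-T_E)$ onto $T_A\cap(-T_A)$.

The dimension of this space is therefore the same for all finite signatures supporting $g$. Call it the *rank* of $g$. By (3.1) it is at most $|A|-1$. We call $(g,A)$ *regular* if equality holds. In that case no signature with fewer points supports $g$, and any supporting signature with $|A|$ points again gives a regular pair.

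For a regular pair with $|A|\ge2$,

$$r(g,A)\le\frac1{|A|-1}.\tag{3.2}$$

Indeed, $T_A$ contains a hyperplane $\sum_{p\in A}\mu_pw(p)=0$. This hyperplane contains no vector that is strictly positive on $A$, so we may take all $\mu_p\ge0$. Let $\mu_q$ be the smallest coefficient. Put $w(q)=1$, and give $w$ the value $-\mu_q/\sum_{p\ne q}\mu_p$ at the other members of $A$. Then (3.1) yields (3.2).

*Step 2: finding regular pairs.* Suppose a finite signature $A$ supports $g$ and no proper subset does. We claim that $(h,A)$ is regular for some $h$ arbitrarily near $g$.

Use signed values as coordinates, and let $D=K|_A-\mathbb R_+^A$. This is a closed convex set with interior, and $g|_A$ is on its boundary. Since a convex function is differentiable almost everywhere, there are boundary points $z$ arbitrarily near $g|_A$ at which $D$ has a unique outer normal direction $\mu$. Necessarily $\mu\ge0$.

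Choose $h\in K$ with $h\ge z$ on $A$. Lemma 3.1(2) shows that $h$ is near $g$. Also, $\mu$ is an outer normal to $K|_A$ at $h|_A$, so $\{p:\mu_p>0\}$ supports $h$. If $h$ is near enough to $g$, no proper subset of $A$ supports it. Thus all $\mu_p>0$, and $h|_A=z$.

If $\nu$ is any outer normal to $K|_A$ at $z$, then $\mu+t\nu$ is positive for small $t>0$, and hence is normal to $D$. So $\nu$ is a multiple of $\mu$. The cone $T_A$ belonging to $h$ therefore contains the hyperplane $\mu^\perp$. This proves the claim.

*Step 3: moving the points.* Call a regular pair $(g,A)$ *unstable* if arbitrarily small displacements of the points of $A$, with signs retained, can produce a signature that does not support $g$. We show that every unstable pair with $N$ points is a limit of unstable pairs with $N+1$ points.

Displace the points one at a time. We obtain arbitrarily small displacements $A_0\cup\{p\}$ and $A_0\cup\{p'\}$ of $A$, of which the first supports $g$ and the second does not. Here $|A_0|=N-1$, and $p,p'$ come from the same member of $A$. Put

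$$E=A_0\cup\{p,p'\},\qquad K'=\{k\in K:k\ge g\text{ on }A_0\}.$$

Let $g'$ maximize $k(p')$ on $K'$. Then $g'(p')>g(p')$, and Lemma 3.1(1) gives $g'(p)<g(p)$. Among the members of $K'$ that are at least $(g+g')/2$ at $p$ and $p'$, let $h$ maximize $k(p)+k(p')$. Then $E$ supports $h$, and $h\ne g,g'$.

Since $h\ge g$ on $A_0\cup\{p'\}$, compactness and Lemma 3.1(1) show that $h\to g$ as the displacements tend to zero.

Let $q\in A_0$. The signature $E\setminus\{q\}$ is near a proper subset of $A$, which does not support $g$. So, for small displacements, some $k\in K$ is strictly greater than $h$ on $E\setminus\{q\}$. If $h(q)>g(q)$, then $h+t(k-h)$ would contradict the choice of $h$ for small $t>0$. Hence $h=g$ on $A_0$.

Lemma 3.1(1) gives $h(p)<g(p)$. Thus $g\ge h$ on $A_0\cup\{p\}$, while $g'\ge h$ on $A_0\cup\{p'\}$. By the same lemma, neither of these signatures supports $h$. We have now shown that no proper subset of $E$ supports $h$.

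By Step 2, there is an $h'$ arbitrarily near $h$ for which $(h',E)$ is regular. Slide $p'$ to $p$ along the short segment joining their points. This segment avoids the points of $A_0$. The final signature has only $N$ points, so it cannot support $h'$. The last signature in this motion that does support $h'$ gives an unstable pair with $N+1$ points, as near to $(g,A)$ as we please.

We deduce that there are no unstable pairs. Consider all pairs $(g,A)$ in which $A$ supports $g$, with infinite signatures allowed. They form a locally compact metric space under the norm and the Hausdorff metric, and $r$ is upper semicontinuous on it. Let $\mathscr S$ be the closure of the unstable pairs in this space.

By repeated use of what we have just proved, and by (3.2), each set $\{r<1/n\}$ is open and dense in $\mathscr S$. If $\mathscr S$ were nonempty, Baire's theorem would give a pair with $r=0$. This contradicts Lemma 3.1(2).

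It follows that if $(g,A)$ is regular and the points of $A$ move continuously while remaining distinct, every signature so obtained supports $g$.

*Step 4: conclusion.* A supporting signature with one point always gives a regular pair. By Step 3, there are $g_+,g_-\in K$ which respectively maximize and minimize $k(x)$ at every $x$. By Lemma 3.1(1), these are the only elements supported by a single point, and $g_+>g_-$ everywhere.

Fix $x\ne y$ and suppose $k_0\in K$ restricts to an interior point of $K|_{\{x,y\}}$. Put $A=\{(x,1),(y,-1)\}$, and choose $k_1\in K$ with $k_1>k_0$ on $A$. Maximizing $k(x)-k(y)$ subject to $k\ge k_1$ on $A$, we find an element $g$ supported by $A$ with

$$g(x)>k_0(x),\qquad g(y)<k_0(y).\tag{3.3}$$

This element is neither $g_+$ nor $g_-$. By Step 2, we may assume that $(g,A)$ is regular and that (3.3) still holds. Since $d\ge2$, the two points can be interchanged without meeting. Hence $\{(y,1),(x,-1)\}$ supports $g$, contrary to (3.3).

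Thus $K|_{\{x,y\}}$ has empty interior. Being convex, it is the segment joining the restrictions of $g_-$ and $g_+$. For every $k\in K$, the ratio $(k-g_-)/(g_+-g_-)$ therefore has the same value at $x$ and $y$. Since these points were arbitrary, $K$ is the segment joining $g_-$ and $g_+$. ∎

For the second part we use two classical results. First, a compact Chebyshev set in a Banach space is a sun (Vlasov [15]; see also [2]). In our notation this means that $\Sigma(f-Pf)$ supports the best approximation $Pf$ whenever $f\notin K$. Second, a continuous map from a compact metric space of dimension less than $n$ into $\mathbb R^n$ can be made to omit any given value by an arbitrarily small uniform perturbation [8, Theorem VI 1].

*Proof of Theorem 1.3(2).* By compactness, $P$ is continuous. In particular, $K$ is connected. Let $R=\max_{k\in K}\|k\|$.

Given a finite set $E\subset Q$ and $\eta>0$, choose continuous functions $0\le e_x\le1$, $x\in E$, with $e_x(x)=1$. Take their supports disjoint, and so small that every member of $K$ varies by at most $\eta/2$ on each. For $u\in J=[-1,1]^E$, put

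$$f_u=(3R+1)\sum_{x\in E}u_xe_x,\qquad\Gamma(u)=Pf_u.$$

Let $u\in\partial J$. At an extremal point of $f_u-\Gamma(u)$ we have $|f_u|>R$. So this point lies in the support of some $e_x$ with $u_x\ne0$, and the error there has the sign of $u_x$. Writing $A(u)=\{(x,\operatorname{sgn}u_x):u_x\ne0\}$, we obtain

$$M_{A(u)}(\Gamma(u)-k)\ge-\eta\qquad(u\in\partial J,\ k\in K).\tag{3.4}$$

If a continuous map $\Psi:J\to\mathbb R^E$ omits a value $z$, then $z-\Psi(u)$ is a positive multiple of $u$ for some $u\in\partial J$. This is Brouwer's theorem applied to $(z-\Psi)/\|z-\Psi\|$. We draw two conclusions.

(a) *If $z$ is not interior to $K|_E$, then some signature $A$ with points in $E$ supports an element $k\in K$ satisfying $z\ge k$ on $A$.*

Take $z_i\to z$ outside $K|_E$ and $\eta_i\to0$. Apply the preceding observation to $\Psi(u)=\Gamma(u)|_E$ and $z_i$. This gives $u$ with $z_i>\Gamma(u)$ on $A(u)$. Pass to a subsequence along which $A(u)$ is constant and $\Gamma(u)$ converges, and use (3.4).

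(b) *If $K|_E$ has an interior point $z$, then $\dim K\ge|E|$.*

Choose $\eta$ so that $K|_E$ contains the closed ball of radius $3\eta$ about $z$ in the maximum norm. For $u\in\partial J$, apply (3.4) with $k|_E=z+3\eta\operatorname{sgn}u$. It gives $p\in A(u)$ with $\Gamma(u)(p)\ge z(p)+2\eta$. If $F:K\to\mathbb R^E$ is continuous and within $\eta$ of the restriction map, then $z-F(\Gamma(u))$ cannot be a positive multiple of $u$. So every such $F$ takes the value $z$, and (b) follows.

Since $K$ is connected and has more than one point, some one-point restriction has interior. By (b), there is a largest $n\ge1$ for which some $n$-point restriction has interior. We claim that restriction to *any* set $E$ of $n$ points is injective on $K$.

Suppose $g,h\in K$ agree on $E$ but differ at $y$. Apply (a) on $E\cup\{y\}$ to the restriction of $(g+h)/2$, obtaining $A$ and $k$. If $y$ does not occur in $A$, Lemma 3.1(1) gives $g=k=h$. If $y$ does occur, one of $g,h$ is at least $k$ on $A$, with strict inequality at $y$. This also contradicts Lemma 3.1(1). The claim is proved.

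If $n=1$, then $K$ embeds in the line and is an arc. If $n\ge2$, we use Mairhuber's interchange argument. Choose an ordered set of $n$ points on which the restriction of $K$ contains a closed ball $Z$, and identify $Z$ with its preimage in $K$. Move the points, keeping them distinct, so that the first two are interchanged and the others return to their places.

Evaluation at the moving points gives a continuous family of injective maps $Z\to\mathbb R^n$. It begins with the identity and ends with a reflection. The local degree at the centre of $Z$ is constant in such a family, which is a contradiction. ∎

*Remarks.* (i) If $Q=[0,1]^d$, $d\ge2$, and $G$ contains a triangle, then every set $K$ satisfying Theorem 1.2 is nonconvex and infinite-dimensional.

(ii) Metrizability is necessary in Theorem 1.2. If $Q$ is compact Hausdorff but not metrizable, a compact set $K\subset C(Q)$ fails to separate some points $x\ne y$. Then $\{(x,1),(y,-1)\}$ supports every member of $K$. The proof of Lemma 3.1(1) remains valid, so if $K$ is Chebyshev, evaluation at $x$ is injective on it. Such a set cannot contain a triangle.

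(iii) Our results concern the size of the class of strongly Kolmogorov sets in real $C(Q)$. They do not supply the general intrinsic characterization asked for in [10].

## 4. AN APPLICATION TO APPROXIMATION BY POLYNOMIALS

Let $\mathscr P$ be a closed convex subset of a finite-dimensional subspace of $C(Q)$, with $0\in\mathscr P$. One example is the space of polynomials of degree at most $n$ on $[0,1]^d$, where best approximations need not be unique when $d\ge2$ and $n\ge1$. Another is a cone of monotone polynomials on an interval, where Fletcher and Roulier [5] showed that strong uniqueness can fail. On any bounded range, both defects are removed by an arbitrarily small enlargement of the approximating set.

THEOREM 4.1. *Given $R,\varepsilon>0$, there is a compact set $K\subset C(Q)$ whose best approximation operator $P$ has the following properties.*

(1) *For every $f\in C(Q)$, $Pf$ is a SUBA to $f$, and there is a constant $c_f$ with*

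$$\|Pf-Ph\|\le c_f\|f-h\|\qquad(h\in C(Q)).$$

(2) *Every $Pf$ lies within $\varepsilon$ of $\mathscr P$, and $Pg=g$ for each $g\in\mathscr P$ with $\|g\|\le2R$.*

(3) *If $\|f\|\le R$, then*

$$\operatorname{dist}(f,\mathscr P)-\varepsilon\le\|f-Pf\|\le\operatorname{dist}(f,\mathscr P).$$

*Proof.* Apply Theorem 1.2 to $G=\{g\in\mathscr P:\|g\|\le2R\}$. Part (2) is immediate. If $\|f\|\le R$, every best approximation to $f$ from $\mathscr P$ lies in $G$, and (3) follows.

For (1), let $r$ be a strong uniqueness constant for $f$. The usual estimate

$$r\|Pf-Ph\|\le\|f-Ph\|-\|f-Pf\|\le2\|f-h\|$$

shows that we may take $c_f=2/r$. ∎
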